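# Small Readouts for Compressed Computation: The Price of Sparse Binary Weighted Circuits in the Universal-AND Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The Universal-AND problem asks a layer of $d$ neurons to make every pairwise AND of $m$ Boolean inputs linearly readable when $s$ inputs are active. Newgas (2025) found that training produces dense circuits in which each neuron has only two weight values. That work estimated a squared error of $s^2/d$ for these circuits, against roughly $s/\sqrt d$ for a known sparse construction.

We ask how much of this advantage requires density. Suppose each neuron has two weight values and each output may read only $k$ neurons. For fixed odd $k$, large $d/s^2$ and $d\le ms$, we prove that the best class-balanced mean squared error is

$$\Theta_k\big((s^2/d)^{k/(k+1)}\big).$$

The two known rates are the two ends of this formula. The upper bound is an explicit ReLU circuit that cancels interference instead of averaging it. The lower bound holds for every activation function.

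For small error $\varepsilon\ge s^2/m^2$, reading $O(\log(1/\varepsilon))$ neurons per output brings the width within a factor $O(\log^2(1/\varepsilon))$ of the best possible with any weights and any linear readout. Our circuits also use the fewest nonzero input weights possible, up to a constant factor.

| Neuron | Addresses read in group $A$ | Addresses read in group $B$ | Digits needed | Readout |
|---|---|---|---|---|
| $C$ | $(i_1,i_2,*)$ | $(j_1,j_2,*)$ | $i_1,i_2,j_1,j_2$ | $+1$ |
| $T$ | $(i_1,\text{not }i_2,*)$ and $(i_1,i_2,i_3)$ | $(*,*,j_3)$ | $i_1,i_2,i_3,j_3$ | $+1$ |
| $C\cup T$ | $(i_1,*,*)$ | $(j_1,j_2,*)$ and $(*,*,j_3)$ | $i_1,j_1,j_2,j_3$ | $-1$ |

**Figure 1.** Our circuit for $k=3$, computing the AND of $i\in A$ and $j\in B$. Inputs have three-digit addresses in base $\beta$. Each neuron counts its active inputs, subtracts 1 and applies ReLU. A neuron is specified by four of the six digits, so $3\beta^4$ neurons serve all pairs. For fixed $s$ the error is $O(\beta^{-3})=O(d^{-3/4})$.

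## 1 Introduction

When few features are active at once, a layer can approximate more nonlinear functions than it has neurons. This is known as **compressed computation** (Braun et al., 2025). A basic example is the **Universal-AND problem** of Hänni et al. (2024), where the functions are all pairwise ANDs of the inputs.

Newgas (2025) trained models on this problem and found a **Binary Weighted Circuit**. Each neuron uses two weight values, and all neurons take part in all outputs. The proposed explanation is averaging. An output that reads more neurons can average away more interference, which improves the error from about $s/\sqrt d$ to about $s^2/d$.

This bears on interpretability, where one hopes to explain an output by a handful of neurons. If every circuit with such explanations were stuck at the rate $1/\sqrt d$, demanding them would square the width. But a comparison of two constructions cannot show that. We therefore ask:

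> How accurate can a binary weighted circuit be if each output reads only $k$ neurons?

For odd $k$ we determine the necessary width up to a factor depending only on $k$. Averaging $k$ independent estimates improves the error by a factor of $k$. We show that $k$ well-chosen neurons improve its exponent. For fixed $s$ and large $m$, three neurons give $d^{-3/4}$ and five give $d^{-5/6}$, and no binary weighted circuit does better.

Our contributions, all for small class-balanced mean squared error $\varepsilon\ge s^2/m^2$, are:

- An explicit ReLU circuit with input weights in $\{0,1\}$, in which each output is a signed sum of at most $k$ neurons, for any odd $k$ (Theorem 1).
- A width lower bound for binary weighted circuits with arbitrary activations, which matches the construction for each fixed odd $k$ (Theorem 2).
- Tight bounds on width and on the number of nonzero input weights when weights and readouts are unrestricted (Theorem 3).

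## 2 Related Work

Hänni et al. (2024, *Mathematical Models of Computation in Superposition*) introduce the problem. Their sparse construction uses random $0/1$ weights and bias $-1$, and averages about $\log^4 m$ neurons per output. We use the same kind of neuron with structured weights and signed readouts. Their error criterion is worst-case, which is stronger than ours.

Newgas (2025, *Compressed Computation: Dense Circuits in a Toy Model of the Universal-AND Problem*) is the closest work. We take from it the model, the balanced loss and the class of circuits. Its error estimates are approximate and concern two particular circuits. It gives no lower bound.

Adler and Shavit (2024, *On the Complexity of Neural Computation in Superposition*) bound neurons and parameters for computation in superposition. Garg et al. (2026) bound the dimension needed to store and read sparse features linearly. Li et al. (2026) find sharp thresholds for reading Boolean gates from a Gaussian dictionary. To our knowledge, no earlier work determines how the width for Universal-AND depends on the number of neurons an output reads.

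Ferreira da Silva and Heimersheim (2026) and Gibson (2026) find approximately binary codes in networks trained on related tasks. This gives further reason to study two-valued weights.

Our construction was suggested by sparse grids (Smolyak, 1963; Griebel et al., 1992), which replace one fine grid by a signed sum of grids that are fine in one direction and coarse in another. Theorem 3 uses the standard trace bound on rank (see Alon, 2009). The exponent $1+1/k$ and the use of random sampling recall the bound of Katz and Trevisan (2000) for locally decodable codes, although our argument samples inputs rather than code symbols.

## 3 Background And Setup

Let $S$ be a uniformly random $s$-element subset of $[m]=\{1,\dots,m\}$, and let $\mathbf v$ be its indicator vector. A **circuit** of width $d$ computes

$$y_n=\sigma_n\Big(\sum_x W_{nx}v_x+b_n\Big),\qquad z_{ij}=\sum_{n=1}^d R_{ij,n}\,y_n+c_{ij},$$

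with one output for each ordered pair $i\ne j$. The target for $z_{ij}$ is $v_iv_j$. Our constructions use $\sigma_n=\operatorname{ReLU}$. Our lower bounds allow arbitrary functions $\sigma_n:\mathbb R\to\mathbb R$.

A circuit is **$q$-valued** if each row of $W$ takes at most $q$ values. The values may be any real numbers and may differ between neurons. It is **binary weighted** if $q=2$. This class contains both the sparse construction of Hänni et al. and the dense circuit of Newgas.

A circuit has **readout size** $k$ if each output has at most $k$ nonzero weights $R_{ij,n}$.

## 4 Method

Following Newgas, we give equal weight to the cases where zero, one or two of an output's inputs are active. Write $\xi_{ij}=z_{ij}-v_iv_j$ and define

$$\mathcal L_{ij}^{ab}=\mathbb E\big[\xi_{ij}^2\mid v_i=a,\ v_j=b\big],\qquad 
\mathcal L_{ij}=\tfrac13\mathcal L_{ij}^{00}+\tfrac16\mathcal L_{ij}^{10}+\tfrac16\mathcal L_{ij}^{01}+\tfrac13\mathcal L_{ij}^{11}.$$

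The **loss** is the mean of $\mathcal L_{ij}$ over all outputs. It is the square of the balanced RMS error.

We study the cost of reaching loss $\varepsilon$ in the range

$$s\ge2,\qquad s^2/m^2\le\varepsilon\le10^{-3}.\tag{1}$$

This implies $m\ge31s$. Smaller $\varepsilon$ needs no separate treatment: Theorem 3 already requires width $\Omega(m^2)$ at $\varepsilon=s^2/m^2$, and one neuron per pair gives zero loss.

Two quantities appear throughout:

$$P=\min\Big(\frac s\varepsilon,\ m\Big),\qquad X=\frac{\varepsilon P^2}{s^2}=\min\Big(\frac1\varepsilon,\ \frac{\varepsilon m^2}{s^2}\Big)\ge1 .$$

When $m\ge s/\varepsilon$ we simply have $X=1/\varepsilon$. Constants in $O$, $\Omega$ and $\Theta$ are absolute unless a subscript shows a dependence.

## 5 Results

**Theorem 1 (construction).** Assume (1) and let $k$ be odd. There is a ReLU circuit of readout size $k$, with $\mathcal L_{ij}\le\varepsilon$ for every output, of width

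$$d=O\Big(k^2\,\frac{s^2}{\varepsilon}\,X^{1/k}\Big).$$

Its input weights lie in $\{0,1\}$, its hidden biases are $-1$, and its readout weights lie in $\{0,\pm1\}$. The matrix $W$ has $O(mP)$ nonzero entries.

**Theorem 2 (lower bound).** Assume (1) and let $k\ge1$. Every binary weighted circuit of readout size $k$ and loss at most $\varepsilon$ has

$$d=\Omega_k\Big(\frac{s^2}{\varepsilon}\,X^{1/k}\Big).$$

More generally, for $q$-valued circuits with $q\ge2$, the bound is $\Omega_{k,q}\big((s^2/\varepsilon)\,X^{1/(k(q-1))}\big)$.

**Theorem 3 (unrestricted circuits).** Assume (1). Every circuit with loss at most $\varepsilon$, whatever its weights and readout size, has $d=\Omega(s^2/\varepsilon)$ and has $\Omega(mP)$ nonzero entries in $W$. Conversely, some binary weighted ReLU circuit of width $\lceil3s^2/\varepsilon\rceil$ has loss at most $\varepsilon$.

**Corollary 4.** For each odd $k$ there is a constant $K_k$ with the following property. If $s\ge2$ and $K_ks^2\le d\le ms$, the optimal loss among binary weighted circuits of width $d$ and readout size $k$ is

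$$\Theta_k\big((s^2/d)^{k/(k+1)}\big).$$

This holds both for ReLU and for arbitrary activations.

Taking $k$ to be the least odd integer above $\log_2(1/\varepsilon)$ in Theorem 1 makes $X^{1/k}\le2$. For $m\ge s/\varepsilon$, the results for binary weighted circuits read as follows.

| Readout size | Width needed for loss $\varepsilon$ |
|---|---|
| $1$ | $\Theta(s^2/\varepsilon^2)$ |
| $3$ | $\Theta(s^2/\varepsilon^{4/3})$ |
| fixed odd $k$ | $\Theta_k(s^2/\varepsilon^{1+1/k})$ |
| about $\log_2(1/\varepsilon)$ | $O\big((s^2/\varepsilon)\log^2(1/\varepsilon)\big)$ |
| unrestricted | $\Theta(s^2/\varepsilon)$ |

For fixed $k$, Theorems 1 and 2 show that the fraction of nonzero entries in our $W$ is $O_k(1/(sX^{1/k}))$. Both layers therefore become sparse as $X$ grows.

### 5.1 The Telescoping Circuit

For $T\subseteq[m]$, define the neuron

$$y(T)=\operatorname{ReLU}(|S\cap T|-1).$$

If $T$ is a small set containing $i$ and $j$, this is a good estimate of $v_iv_j$. But such a neuron serves few pairs. We simulate it by a signed sum of neurons that serve many pairs.

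**Cells and nodes.** The circuit has integer parameters $a\ge1$ and $H\ge0$, chosen in Section 6.2. Split the inputs into $G=\lceil m/(a2^H)\rceil$ *blocks*. Split each block into $2^H$ *cells* of at most $a$ inputs, labelled by $H$-bit strings. Empty cells are allowed. A *node* of height $\lambda$ is the union of the $2^\lambda$ cells in one block whose labels have a given prefix of length $H-\lambda$.

If $i$ and $j$ share a cell, we set $z_{ij}=y(\text{that cell})$. Otherwise we choose disjoint nodes $A\ni i$ and $B\ni j$ of a common height $\lambda$:

- If $i$ and $j$ lie in different blocks, take those blocks.
- If they lie in the same block, take the two halves of the smallest node containing both.

The *address* of an input in $A\cup B$ is the last $\lambda$ bits of its cell's label. Let $A[t,t']$ be the set of inputs of $A$ whose address agrees with that of $i$ in positions $t+1,\dots,t'$. Define $B[t,t']$ in the same way using $j$. Each of these sets has at most $a2^{\lambda-(t'-t)}$ elements.

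**A shrinking sequence.** Put

$$g=\lceil\lambda/k\rceil,\qquad t_0=\lceil(\lambda+g)/2\rceil,\qquad t_{u+1}=\min(\lambda,\ t_u+g),$$

and stop at the first index $h$ with $t_h=\lambda$. We have $t_0\le\lambda$ because $g\le\lambda$. We also have $h\le(k-1)/2$, because $t_0+\frac{k-1}2g\ge(\lambda+kg)/2\ge\lambda$. Define

$$C_u=A[0,t_u]\cup B[0,t_u].$$

These sets decrease, and $C_h$ is the union of the cells of $i$ and $j$.

**The neurons.** For $u<h$, abbreviate $t=t_u$, $t'=t_{u+1}$ and $w=\lambda-t$. Then $t'-t\le w\le t$. Define

$$T_u=\big(A[0,w]\setminus A[0,t]\big)\ \cup\ A[0,t']\ \cup\ B[t'-w,\,t'].$$

The output is

$$z_{ij}=y(C_0)+\sum_{u<h}\big(y(T_u)-y(C_u\cup T_u)\big).\tag{2}$$

It reads $2h+1\le k$ neurons. We index a neuron by the node pair $(A,B)$, its place in (2), and the address bits needed to specify its set. All outputs that need the same index share that neuron.

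## 6 Analysis

### 6.1 Circuit Analysis

Three neurons can stand in for the neuron of an intersection. They fail only when two separate inputs interfere at once.

**Lemma 5.** For any sets $C$ and $T$,

$$y(C)+y(T)-y(C\cup T)=y(C\cap T)-E,$$

where $E$ is the indicator that $S$ misses $C\cap T$ and meets both $C\setminus T$ and $T\setminus C$.

*Proof.* Let $Z(T)$ be the indicator that $S$ misses $T$, so that $y(T)=|S\cap T|-1+Z(T)$. The counts and the constants cancel between the two sides. The remaining terms satisfy

$$Z(C\cap T)+Z(C\cup T)-Z(C)-Z(T)=Z(C\cap T)\big(1-Z(C\setminus T)\big)\big(1-Z(T\setminus C)\big)=E.\qquad\blacksquare$$

In our circuit $t'-w\le t$, so $B[0,t]\cap B[t'-w,t']=B[0,t']$. Also $w\le t$, so $A[0,t]\subseteq A[0,w]$. Hence

$$C_u\cap T_u=C_{u+1},\qquad C_u\cup T_u=A[0,w]\cup B[0,t]\cup B[t'-w,t'].\tag{3}$$

Let $E_u$ be the indicator in Lemma 5 for the pair $C_u,T_u$. The sum (2) telescopes to

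$$z_{ij}=y(C_h)-\sum_{u<h}E_u .$$

If $E_u=1$, then $S$ meets $C_u$ and misses $C_{u+1}$. This happens for at most one $u$, and it forces $y(C_h)=v_iv_j=0$. Therefore

$$\xi_{ij}^2=\big(y(C_h)-v_iv_j\big)^2+\sum_{u<h}E_u .$$

Condition on any values of $v_i$ and $v_j$. Each other input is active with probability at most $\rho=2s/m$. Any two other inputs are both active with probability at most $\rho^2$.

The difference $y(C_h)-v_iv_j$ lies between $0$ and the number of active inputs in $C_h\setminus\{i,j\}$. Its second moment is thus at most $\mu+\mu^2$, where $\mu=2(a-1)\rho$. The same bound covers pairs that share a cell.

The event $E_u=1$ needs two distinct active inputs other than $i$ and $j$, one in $C_u$ and one in $T_u$. We have

$$|C_u|\le2a2^{w},\qquad |T_u|\le2a2^{t},\qquad w+t=\lambda.\tag{4}$$

So this event has probability at most $4a^22^\lambda\rho^2$. Summing over $u$ gives

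$$\mathcal L_{ij}\le\mu+\mu^2+8k\,2^H\,\frac{a^2s^2}{m^2}.\tag{5}$$

If $H=0$ then $h=0$, and the last term can be dropped.

### 6.2 Circuit Efficiency

*Proof of Theorem 1.* Choose

$$a=\Big\lceil\frac{\varepsilon m}{16s}\Big\rceil,\qquad M=\frac ma,\qquad Y=\frac{\varepsilon M^2}{16ks^2},\qquad H=\max(0,\lfloor\log_2Y\rfloor).$$

**Loss.** We have $\mu\le\varepsilon/4$, so $\mu+\mu^2\le\varepsilon/2$. If $H>0$, the last term of (5) equals $(\varepsilon/2)\,2^H/Y\le\varepsilon/2$. Thus $\mathcal L_{ij}\le\varepsilon$.

**Parameter bounds.** Note that $1\le M\le16P\le16s/\varepsilon$. This gives $Y\le16X$ and $Y\le M$. Since $Y/2<2^H\le\max(1,Y)$, we obtain

$$2^H\le16X,\qquad 2^H\le M,\qquad G\le\frac{2M}{2^H},\qquad \frac{M^2}{2^H}\le\frac{32ks^2}{\varepsilon}.\tag{6}$$

There are at most $G^2$ node pairs $(A,B)$ of height $H$. There are at most $G2^{H-\lambda}\le2M2^{-\lambda}$ of each height $\lambda<H$. There are at most $2M$ cells.

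**Width.** Fix a node pair of height $\lambda$, and count the address bits that specify each set.

- $C_0$ needs $t_0$ bits of $i$ and $t_0$ bits of $j$.
- $T_u$ needs $t'$ bits of $i$ and $w$ bits of $j$.
- By (3), $C_u\cup T_u$ needs $w$ bits of $i$ and $t'$ bits of $j$.

Both $2t_0$ and $t'+w$ are at most $\lambda+g+1$. So this node pair needs at most $4k\,2^{\lambda+\lambda/k}$ neurons. In total,

$$d\le16k\,\frac{M^2}{2^H}\,2^{H/k}+8kM\sum_{\lambda<H}2^{\lambda/k}+2M .$$

The geometric sum is at most $2k\,2^{H/k}$. By (6) and $M\le16s/\varepsilon$, this gives $d=O(k^2(s^2/\varepsilon)X^{1/k})$.

**Nonzero weights.** Again fix a node pair. The $2^{2t_0}$ sets of type $C_0$ each have size at most $2a2^{\lambda-t_0}$, for a total of at most $2a4^\lambda$. Step $u$ uses at most $2\cdot2^{t'+w}$ sets, each of size at most $4a2^t$ by (4), for a total of at most $8a2^{\lambda+t_{u+1}}$.

The integers $t_u$ strictly increase to $\lambda$, so the node pair uses at most $18a4^\lambda$ nonzero weights. Summing over node pairs and cells gives at most

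$$18a\Big(G^24^H+2M\sum_{\lambda<H}2^\lambda\Big)+m\le108aM^2+m=O(mP).\qquad\blacksquare$$

### 6.3 From Circuits To Matrices

The lower bounds begin by extracting the pairwise interactions of each output. For a function $F$ of $S$ and four distinct inputs $o,o',x,x'$, define

$$\partial F(x,x')=\mathbb E_U\big[F(U\cup\{x,x'\})-F(U\cup\{x,o'\})-F(U\cup\{o,x'\})+F(U\cup\{o,o'\})\big].$$

Here $U$ is a uniform $(s-2)$-element subset of the other $m-4$ inputs.

A **frame** consists of two inputs $o,o'$ and two sets $I,J$ of size $m'=\lfloor m/2\rfloor-1\ge m/3$, all disjoint. Given a frame, $\partial F$ is an $I\times J$ matrix. For $(i,j)\in I\times J$ put

$$Q_{ij}=\partial z_{ij}=\sum_nR_{ij,n}\,\partial y_n .$$

Let $D=m/P=\max(1,\varepsilon m/s)$, so that $XD^2=\varepsilon m^2/s^2$. Let $K=20000$. Call $(i,j)$ **good** if:

1. $Q_{ij}(i,j)\ge1/2$;
2. row $i$ and column $j$ of $Q_{ij}$ each have sum of squares at most $KD$;
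3. the whole of $Q_{ij}$ has sum of squares at most $KXD^2$.

**Lemma 6.** Assume (1) and suppose the loss is at most $\varepsilon$. For a uniformly random frame, a uniformly random pair in $I\times J$ is good with probability at least $3/4$.

*Proof.* Fix $i\neq j$ and write $\xi=\xi_{ij}$. The four numbers $\mathcal L_{ij}^{ab}$ sum to at most $6\mathcal L_{ij}$. Let $o,o',x,x'$ be uniformly random distinct inputs outside $\{i,j\}$. We claim that

$$\mathbb E\,\partial\xi(i,j)^2\le24\mathcal L_{ij},\qquad
\mathbb E\,\partial\xi(i,x')^2\le\frac{384\,\mathcal L_{ij}}s,\qquad
\mathbb E\,\partial\xi(x,x')^2\le\frac{768\,\mathcal L_{ij}}{s^2}.\tag{7}$$

The middle bound also holds for $\partial\xi(x,j)$, by symmetry.

*First bound.* Each of the four sets in $\partial\xi(i,j)$ is uniform within one of the four classes of $(v_i,v_j)$. Cauchy–Schwarz and Jensen's inequality give the bound $4\sum_{a,b}\mathcal L^{ab}_{ij}\le24\mathcal L_{ij}$.

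*Third bound.* Draw $2s$ distinct inputs $x_1^\pm,\dots,x_s^\pm$ uniformly from $[m]$. For $\eta\in\{\pm1\}^s$ let

$$f(\eta)=\xi(\{x_1^{\eta_1},\dots,x_s^{\eta_s}\}),\qquad \hat f_{uu'}=\mathbb E_\eta[\eta_u\eta_{u'}f(\eta)].$$

Each set here is uniform, so $\mathbb E f^2\le6\mathcal L_{ij}$. Parseval's identity and symmetry give

$$\binom s2\,\mathbb E\hat f_{12}^2\le6\mathcal L_{ij}.$$

Conditional on $(x_1^+,x_1^-,x_2^+,x_2^-)=(x,o,x',o')$, the mean of $\hat f_{12}$ is $\partial\xi(x,x')/4$. Requiring these four inputs to avoid $\{i,j\}$ conditions on an event of probability at least $1-8/m\ge1/2$. Jensen's inequality and $\binom s2\ge s^2/4$ now give the third bound.

*Second bound.* Repeat this argument with $x_1^+=i$ fixed. Each set is now uniform conditional on a value of $v_i$, so again $\mathbb E f^2\le6\mathcal L_{ij}$. Applying Parseval's identity to the $s-1\ge s/2$ coefficients $\hat f_{1u}$ gives the second bound.

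Now take a random frame and pair. The pair $(i,j)$ is a uniform ordered pair of distinct inputs. Given $(i,j)$, the inputs $o,o'$ together with uniform $x\in I\setminus\{i\}$ and $x'\in J\setminus\{j\}$ have the distribution used in (7).

On $I\times J$, the matrix $\partial(v_iv_j)$ is $1$ at $(i,j)$ and $0$ elsewhere. So $\mathbb E(Q_{ij}(i,j)-1)^2\le24\varepsilon$, and $\mathbb E\,Q_{ij}(i,j)^2\le3$. The expected sum of squares in row $i$, or in column $j$, is at most

$$3+384\,\varepsilon m/s\le387D.$$

The expected sum of squares of the whole matrix is at most

$$3+768\,\varepsilon m/s+768\,\varepsilon m^2/s^2\le1539XD^2.$$

By Markov's inequality, the pair fails to be good with probability at most $96\varepsilon+2313/K<1/4$. $\blacksquare$

### 6.4 Why Small Readouts Cost Width

In a binary weighted circuit of readout size $k$, each $Q_{ij}$ is a combination of $k$ rank-one matrices with entries in $\{0,1\}$. We use the discreteness of these entries to turn small errors into exact zeros. We then use the rank to find many linearly independent matrices.

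**Lemma 7.** Let $\varphi_1,\dots,\varphi_\kappa$ be $\{0,1\}$-valued functions on a finite set. Suppose $Q$ lies in their span and $Q(\omega_0)\ge1/2$. Put $\tau=1/(4\kappa\cdot\kappa!)$. Then their span contains a function $Q'$ with $Q'(\omega_0)\ne0$ that vanishes wherever $|Q|\le\tau$.

*Proof.* Write $\pi(\omega)=(\varphi_1(\omega),\dots,\varphi_\kappa(\omega))$. Let $\Pi$ be the span of the vectors $\pi(\omega)$ with $|Q(\omega)|\le\tau$.

Suppose $\pi(\omega_0)\in\Pi$. Express it using at most $\kappa$ linearly independent vectors of this kind. Cramer's rule, applied to a nonsingular square $0/1$ submatrix, bounds each coefficient by $\kappa!$ in absolute value. Since $Q(\omega)$ is a linear function of $\pi(\omega)$, we get $Q(\omega_0)\le\kappa\cdot\kappa!\,\tau=1/4$, a contradiction.

Hence some linear functional vanishes on $\Pi$ but not at $\pi(\omega_0)$. Composing it with $\pi$ gives $Q'$. $\blacksquare$

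The next lemma is the source of the exponent $1/k$.

**Lemma 8.** Let $\mathcal V$ be a linear space of $m'\times m'$ matrices, let $r\ge1$ be an integer, and let $\Delta,X\ge1$. Suppose that for at least half of the positions $(i,j)$, the space contains a matrix that

- has rank at most $r$ and is nonzero at $(i,j)$,
- has at most $\Delta$ nonzero entries in each of row $i$ and column $j$, and
- has at most $X\Delta^2$ nonzero entries in total.

Then

$$\dim\mathcal V\ge\frac1{32r^32^r}\cdot\frac{m'^2}{X\Delta^2}\cdot X^{1/r}.$$

*Proof.* **Step 1: cover the support by rectangles.** To *pivot* a matrix $Q$ at a nonzero entry $(x,x')$ is to subtract $Q(\cdot,x')\,Q(x,\cdot)/Q(x,x')$. This lowers the rank by one and clears row $x$ and column $x'$. Rows and columns that were zero stay zero. If row $x$ has $n_x$ nonzero entries and column $x'$ has $n'_{x'}$, the subtracted matrix is supported on a rectangle of area $n_xn'_{x'}$.

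In a matrix with $\nu>0$ nonzero entries, the sum of $n_xn'_{x'}$ over all positions is $\nu^2$. So some nonzero entry has $n_xn'_{x'}\le\nu$. Pivoting there uses a rectangle of area at most $\nu$ and leaves at most $2\nu$ nonzero entries.

Take the matrix for position $(i,j)$. Pivot first at $(i,j)$, which leaves at most $2X\Delta^2$ nonzero entries. Then pivot as just described until the matrix is zero. This covers the original support by a rectangle $U_0\times V_0$ with both sides at most $\Delta$, and by at most $r-1$ further rectangles $U_t\times V_t$. For $t\ge1$ these satisfy

$$|U_t||V_t|\le2^rX\Delta^2,\qquad i\notin U_t,\qquad j\notin V_t .$$

**Step 2: find an unused scale.** The $r$ intervals

$$\big(\Delta X^{u/r},\ \Delta X^{(u+1)/r}\big],\qquad u=0,\dots,r-1,$$

are disjoint, so one of them contains no $|U_t|$ with $t\ge1$. Fix such a $u$. For each $t\ge1$, either

$$|U_t|\le\Delta X^{u/r}\qquad\text{or}\qquad|V_t|\le2^r\Delta X^{1-(u+1)/r}.$$

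In the first case mark the rows $U_t$, and otherwise mark the columns $V_t$. Also mark the rows $U_0\setminus\{i\}$ and the columns $V_0\setminus\{j\}$. The numbers of marked rows and marked columns are at most

$$\alpha=r\Delta X^{u/r}\qquad\text{and}\qquad\alpha'=r2^r\Delta X^{1-(u+1)/r}$$

respectively. Row $i$ and column $j$ are unmarked. Deleting everything marked leaves $(i,j)$ as the only nonzero entry.

**Step 3: restrict at that scale.** At least $m'^2/(2r)$ positions share one value of $u$. For that value, keep each row with probability $1/(2\alpha)$ and each column with probability $1/(2\alpha')$, independently.

Say that one of these positions *survives* if its own row and column are kept and none of its marked rows or columns are kept. By a union bound on each side, this has probability at least $1/(16\alpha\alpha')$. So some restriction has at least $m'^2/(32r\alpha\alpha')$ survivors.

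The matrix of each survivor restricts to a matrix with a single nonzero entry, and these entries are in different positions. The matrices are therefore linearly independent. Substituting $\alpha\alpha'=r^22^r\Delta^2X^{1-1/r}$ finishes the proof. $\blacksquare$

*Proof of Theorem 2.* Consider a $q$-valued circuit. By Lemma 6, fix a frame in which at least half of the pairs are good.

For a fixed neuron $n$, the entry $\partial y_n(x,x')$ depends only on $W_{nx}$ and $W_{nx'}$. This is because these two values determine the multiset of weights from which $U$ is drawn. The entry is zero if $W_{nx}=W_{no}$ or $W_{nx'}=W_{no'}$. Hence $\partial y_n$ is a combination of at most $(q-1)^2$ matrices of the form

$$\mathbf 1[W_{nx}=\theta]\cdot\mathbf 1[W_{nx'}=\theta'],\qquad\theta\ne W_{no},\quad\theta'\ne W_{no'}.$$

Every combination of these has rank at most $q-1$. Let $\mathcal V$ be their span over all neurons, so that $\dim\mathcal V\le(q-1)^2d$.

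For a good pair, $Q_{ij}$ is a combination of at most $\kappa=k(q-1)^2$ of these $0/1$ matrices, coming from at most $k$ neurons. Lemma 7 gives a matrix $Q'_{ij}\in\mathcal V$ of rank at most $r=k(q-1)$. It is nonzero at $(i,j)$ and is supported where $|Q_{ij}|>\tau$.

Put $\Delta=KD/\tau^2$. Since the pair is good, $Q'_{ij}$ has at most $\Delta$ nonzero entries in each of row $i$ and column $j$. It has at most $KXD^2/\tau^2\le X\Delta^2$ in total. Lemma 8 now gives

$$(q-1)^2d\ge\dim\mathcal V=\Omega_{k,q}\Big(\frac{m^2}{XD^2}\,X^{1/r}\Big)=\Omega_{k,q}\Big(\frac{s^2}\varepsilon\,X^{1/r}\Big).$$

For $q=2$ we have $r=k$. $\blacksquare$

*Proof of Corollary 4.* For a constant $\gamma>0$ put $\varepsilon=\gamma(s^2/d)^{k/(k+1)}$. Once $d/s^2$ is large in terms of $\gamma$ and $k$, we have

$$s/m\le s^2/d\le\varepsilon\le10^{-3}.$$

So (1) holds, $X=1/\varepsilon$, and $(s^2/\varepsilon)X^{1/k}=\gamma^{-1-1/k}d$.

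If $\gamma$ is large in terms of $k$, the circuit of Theorem 1 fits in width $d$. If $\gamma$ is small in terms of $k$, Theorem 2 rules out loss $\varepsilon$ at width $d$. $\blacksquare$

### 6.5 Unrestricted Circuits

*Proof of Theorem 3.* Every real square matrix satisfies $(\operatorname{tr}\Gamma)^2\le\operatorname{rank}(\Gamma)\,\|\Gamma\|_F^2$, by Cauchy–Schwarz on its singular values. Suppose $\Gamma$ has order $N$, its diagonal entries are at least $1/2$, and each row has sum of squares at most $\Lambda$. Then

$$\operatorname{rank}\Gamma\ge N/(4\Lambda).\tag{8}$$

**Width.** Fix a frame with at least $m'^2/2$ good pairs. Index $\Gamma$ by the good pairs, with entry $Q_{ij}(x,x')$ in row $(i,j)$ and column $(x,x')$. Its rows are combinations of the restrictions of the $d$ matrices $\partial y_n$. By (8),

$$d\ge\frac{m'^2}{8KXD^2}=\Omega(s^2/\varepsilon).$$

This argument allows the $y_n$ to be arbitrary functions of $S$. It therefore also applies to the last hidden layer of a deep network.

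**Nonzero weights.** Let $\deg(x)$ be the number of nonzero weights leaving input $x$, and let $\bar w$ be its mean over all inputs. For a random frame and pair, $\deg(i)+\deg(o)\le8\bar w$ with probability at least $3/4$. Combining this with Lemma 6, there are a frame and an $i\in I$ for which this inequality holds and at least $m'/2$ pairs $(i,j)$ are good.

Index $\Gamma$ by these $j$, with entry $Q_{ij}(i,x')$ in row $j$ and column $x'$. The vector $\partial y_n(i,\cdot)$ vanishes whenever $W_{ni}=W_{no}=0$. So $\operatorname{rank}\Gamma\le8\bar w$, and (8) gives

$$8\bar w\ge\frac{m'}{8KD}=\Omega(P).$$

**A dense circuit.** We give a rigorous version of the rate estimated by Newgas, using the kind of emptiness test found in a Bloom filter (Bloom, 1970). Put each input in $T$ independently with probability $p=1/(s+1)$. Use the neuron $Z(T)=\operatorname{ReLU}(1-|S\cap T|)$ and the readout weight

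$$r_{ij}=(1-p)^{-s}\Big(1-\frac{\mathbf 1[i\in T]}p\Big)\Big(1-\frac{\mathbf 1[j\in T]}p\Big).$$

Fix $S$ and condition on $Z(T)=1$, which has probability $(1-p)^s$. The two bracketed factors are independent. A factor equals $1$ if its input is active. Otherwise it has mean $0$ and second moment $(1-p)/p=s$. Therefore

$$\mathbb E_T[r_{ij}Z(T)]=v_iv_j,\qquad\mathbb E_T\big[(r_{ij}Z(T))^2\big]\le s^2(1+1/s)^s<3s^2 .$$

Averaging $d$ independent copies gives expected loss at most $3s^2/d$. Some choice of the $d$ sets does at least this well. $\blacksquare$

## 7 Limitations

Our guarantees concern mean squared error on uniformly random sparse inputs. The Telescoping Circuit can make large errors on rare inputs. We do not claim that training finds it, and we do not include weight decay, which may favour dense circuits for other reasons.

For even $k$ the bounds do not match. The exponent of $X$ in the optimal width lies between $1/k$ and $1/(k-1)$.

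The constant in Theorem 2 decays quickly with $k$. We do not know whether the factor $\log^2(1/\varepsilon)$ is needed at logarithmic readout size. None of our constants are optimized, so the results do not rank circuits at the sizes in Newgas's experiments.

Theorem 2 needs exactly two weight values per neuron, or more generally boundedly many. Appendix A shows that this assumption cannot simply be dropped.

## 8 Conclusion

For binary weighted circuits, the sparse rate $s/\sqrt d$ and the dense rate $s^2/d$ belong to one family. With a fixed odd number $k$ of neurons per output, the optimal rate in the range of Corollary 4 is $(s^2/d)^{k/(k+1)}$.

The two layers play different roles. When $m\ge s/\varepsilon$, the average input must feed $\Omega(s/\varepsilon)$ neurons in every circuit. An output, however, can read only logarithmically many neurons at a polylogarithmic cost in width. In this model, nearly optimal compression is compatible with each output having a short explanation in terms of neurons.

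## A Is The Restriction On Weights Needed?

Some restriction is needed, at least for $s=2$. For $q\le m$, give each input a value $f(x)\in\{1,\dots,q\}$, using each value at most $\lceil m/q\rceil$ times. Take the $2q+1$ neurons

$$y_n=\operatorname{ReLU}\Big(\sum_xf(x)v_x-n\Big),\qquad n=1,\dots,2q+1 .$$

With $t=f(i)+f(j)$, the output $z_{ij}=y_{t-1}-2y_t+y_{t+1}$ is the indicator that the two active values sum to $t$. It is correct when $i$ and $j$ are both active.

In the other three cases, condition on one active input, choosing $i$ or $j$ if either is active. An error then requires the remaining active input to have one prescribed value. This has probability at most $\lceil m/q\rceil/(m-3)=O(1/q)$.

So for $s=2$, readout size 3 reaches loss $O(1/d)$ when the number of weight values grows with $d$. By Theorem 2, no fixed number of weight values can do this when $m$ is large.
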